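# The Limits of Targeting under Quantile Peer Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who knows a directed network divides a budget among its $n$ agents to raise their total equilibrium outcome. I determine when this can be done efficiently if a friend's effect depends on that friend's rank. The rank weights are fixed and rational, and they satisfy the usual stability condition. The optimum is computable in polynomial time if the model is linear, or if the weights are nonnegative and monotone in a common direction. All other weights have a sharp threshold. Let $b$ be the largest absolute weight and let $\Delta\ge2$ bound the nominations an agent receives. If $\Delta b\le1$, raising all outcomes equally is optimal up to a logarithmic factor. If $\Delta b>1$, it is NP-hard to come within some power of $n$ of the optimum. I find the exact power for every quantile model other than the minimum and maximum models, provided friend lists can be long enough to separate the quantiles. With nonnegative effects summing to $\lambda>1/\Delta$, it is $1-\log(1/\lambda)/\log\Delta$. Unless P = NP, no efficient rule in these models has a better worst-case exponent than not targeting at all.

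## 1 Introduction

A main reason to estimate peer effects is to decide whom to help. With linear best responses, centrality measures answer this question (Ballester et al., 2006; Galeotti et al., 2020). Houndetoungan (2025) lets each quantile of friends' outcomes have its own effect. He finds that these effects are often non-monotonic and that they change the ranking of key players. Herstad et al. (2026) suggest that, when extreme peers matter little, the best targets lie near the center of the outcome distribution. This raises the question of which rule should replace centrality.

In this paper, I give the planner full knowledge of the model and ask what share of the optimal gain a polynomial-time rule can guarantee. The first result classifies all stable rational rank weights. Linear weights, and nonnegative weights that are monotone in a common direction, admit an exact solution. For any other weights, a polynomial loss is unavoidable exactly when $\Delta b>1$, assuming P ≠ NP.

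The second result gives the size of that loss. It covers nonlinear models in which some weight is negative, or in which zero weights occur both below and above positive ones. This includes all eleven quantile specifications in the main results table of Houndetoungan (2025). When $\Delta b>1$, the best guarantee is $n^{-\gamma}$, up to an arbitrarily small change in the exponent, where $\gamma$ solves an explicit equation. A policy that raises everyone's outcome by the same amount already achieves it. Targeting can therefore multiply the return on a budget by about $n^\gamma$, but no efficient rule can secure any polynomial part of this factor on all networks.

This paper contributes to the literature on interventions in network games, much of which assumes linear best responses (e.g., Galeotti et al., 2020; Dasaratha and Shah, 2026). Demange (2017) studies convex and concave responses, and my tractable cases follow her logic. Ballester et al. (2010) show that finding the exact key group is NP-hard in the linear model.

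The closest results concern binary contagion. Kempe et al. (2003) prove $n^{1-\varepsilon}$-inapproximability for general threshold rules, and Demaine et al. (2014) consider divisible incentives. Schoenebeck and Tao (2019) obtain some polynomial hardness factor for each rule in a class of nonsubmodular influence functions. From this literature I borrow the idea of placing a large audience behind a covering test. The use of expanding graphs to amplify a gap is also familiar (see Zuckerman, 2007). The present game poses two further difficulties. It is a contraction, so every shock shrinks as it travels, and the planner can bypass any test by paying the agents behind it. Overcoming both at no cost in the exponent is what yields matching bounds.

Section 2 sets out the problem and Section 3 states the main results. Section 4 turns to key players, Section 5 applies the results to quantile models, and Section 6 concludes. The main proofs are in the appendices.

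## 2 Targeting with Quantile Peer Effects

There are $n$ agents in a directed network. Agent $i$ names $d_i\in\{0,\dots,\bar d\}$ other agents as friends, and is *isolated* if $d_i=0$. Each agent is named at most $\Delta$ times, where $\Delta\in\{2,3,\dots\}\cup\{\infty\}$. Let $y_{i,(k)}$ be the $k$-th lowest outcome among $i$'s friends. Outcomes satisfy

$$y_i=\alpha_i+s_i+\sum_{k=1}^{d_i}w^{d_i}_k\,y_{i,(k)},\tag{2.1}$$

where the type $\alpha_i$ and the subsidy $s_i$ are measured in units of the outcome. This is the rank-dependent model of Herstad et al. (2026). It contains the quantile model (see Section 5).

**Assumption 2.1.** The weight vectors $w^1,\dots,w^{\bar d}$ are fixed, rational and not all zero, and $\bar\lambda:=\max_d\sum_k|w_k^d|<1$.

I maintain this assumption throughout. The right side of (2.1) is then a contraction in the maximum norm, so there is a unique equilibrium $y(s)$. The planner's gain and its optimum are

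$$\Gamma(s)=\sum_i\big(y_i(s)-y_i(0)\big),\qquad \Gamma^*=\max\Big\{\Gamma(s):s\ge0,\ \sum_is_i\le B\Big\}.$$

An instance consists of a network, rational types and a rational budget $B>0$. A rule *guarantees the share* $r(n)$ if, on every instance, it returns a feasible $s$ with $\Gamma(s)\ge r(n)\Gamma^*$. Constants in asymptotic notation may depend on the weights, on $\Delta$, and on other fixed parameters.

The weights are **simple** if one of the following holds:

- *Linear:* every $w^d$ has equal entries.
- *Convex:* every $w^d$ is nonnegative and nondecreasing in $k$.
- *Concave:* every $w^d$ is nonnegative and nonincreasing in $k$.

The weights are **selective** if they are not linear and one of the following holds:

- Some weight is negative.
- Some $w^d$ has a zero followed by a positive entry, and some $w^{d'}$ has a positive entry followed by a zero.

Selective weights are never simple. The median of three friends is an example.

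## 3 What Targeting Can Achieve

### 3.1 The Untargeted Benchmark

The *untargeted policy* spends the budget in proportion to $1-\sum_kw_k^{d_i}$. It raises every outcome by the same amount.

Let $b=\max_{d,k}|w^d_k|$. For finite $\Delta$, define

$$\Phi(q)=\frac1\Delta\max_d\sum_k\big(\Delta|w_k^d|\big)^q,\qquad q\ge1.$$

This function is convex and $\Phi(1)=\bar\lambda<1$. If $\Delta b>1$, it tends to infinity, so there is a unique $\gamma\in(0,1)$ such that

$$\Phi(1/\gamma)=1.\tag{3.1}$$

Since $\Phi(q)\ge\Delta^{q-1}b^q$, the exponent $\gamma$ tends to one as $\Delta$ grows. I set $\gamma=1$ when $\Delta=\infty$.

**Proposition 3.1.** *If $\Delta b\le1$, the untargeted policy guarantees a share $\Omega(1/\log n)$. If $\Delta b>1$, it guarantees a share $\Omega(n^{-\gamma-\varepsilon})$ for every $\varepsilon>0$.*

The proof is in Appendix A. The condition $\Delta b>1$ means that a shock can grow in total as it spreads, although it shrinks along every link.

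### 3.2 A Classification

**Theorem 3.1.**

*A. If the weights are simple, an optimal policy can be computed in polynomial time. In the linear and convex cases, some optimal policy gives the whole budget to one agent.*

*B. If the weights are not simple and $\Delta b>1$, there is an $\varepsilon>0$ such that guaranteeing a share $\Omega(n^{-\varepsilon})$ is NP-hard.*

Part A is proved in Appendix A and Part B in Appendix C. Together with Proposition 3.1, they show that, if P ≠ NP, a polynomial loss is unavoidable if and only if the weights are not simple and $\Delta b>1$. The departure from monotonicity can be arbitrarily small.

### 3.3 The Exact Exponent

**Theorem 3.2.** *Suppose that the weights are selective and $\Delta b>1$. For every $\varepsilon>0$, guaranteeing a share $\Omega(n^{-\gamma+\varepsilon})$ is NP-hard. This remains true if the network is acyclic, the rule may exceed the budget by any fixed factor, and it is compared only with feasible policies in $\{0,1\}^n$.*

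By Proposition 3.1, the exponent is exact. The theorem applies to every rule computable in polynomial time from the network, the types and the observed outcomes.

The proof, in Appendix C, builds a layered network. Agents in the first layer respond when the subsidized agents solve a covering problem. An agent in a later layer responds only when several designated agents in the previous layer all respond. A shock that reaches a whole layer therefore passes to the next one, and its total grows at nearly the rate allowed by (3.1). The planner can instead pay a layer directly, but can afford only a small part of it. The wiring keeps such a partial shock from growing by more than a constant factor per layer.

Selectivity cannot be dropped from Theorem 3.2.

**Proposition 3.2.** *Suppose that the weights are nonnegative and that no zero is followed by a positive entry. Let $a<b$ be the smallest positive weight. A linear program guarantees a share $\Omega(n^{-\gamma_0})$ for every $\Delta$, where*

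$$\gamma_0=\frac{\log(b/a)}{\log(b/a)+\log(1/\bar\lambda)}<1.$$

The proof is in Appendix A. For large $\Delta$, $\gamma_0$ is smaller than $\gamma$. I do not determine the exact exponent for weights that are neither simple nor selective.

## 4 Key Players

With linear or convex weights, the planner needs only one key player. The next result shows how badly this can fail. It requires no complexity assumption.

**Proposition 4.1.** *Suppose that the weights are selective and $\Delta b>1$. For every integer $J\ge1$ and every $\varepsilon>0$, there are arbitrarily large instances in which each feasible policy that pays at most $J$ agents gains less than $n^{-\gamma+\varepsilon}\Gamma^*$.*

Houndetoungan (2025) measures influence by the fall in average outcome when all of an agent's links are deleted. For large schools, he suggests deleting the links of a group. The same lower bound applies to choosing that group, with the intercepts $\alpha_i$ held fixed.

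**Proposition 4.2.** *Suppose that the weights are selective and $\Delta b>1$, and let $\varepsilon>0$. Given $K$, it is NP-hard to find at most $K$ agents whose links, once deleted, lower the total outcome by a share $\Omega(n^{-\gamma+\varepsilon})$ of the largest such reduction.*

Both propositions are proved in Appendix D.

## 5 Application to Quantile Models

In the quantile model, the peer term is $\sum_{\tau\in\mathcal T}\lambda_\tau q_{\tau,i}$, where $\mathcal T\subset[0,1]$ is finite. The sample quantile $q_{\tau,i}$ interpolates the ranked outcomes at position $1+\tau(d_i-1)$. Each resulting vector $w^d$ sums to $\lambda=\sum_\tau\lambda_\tau$, and $\bar\lambda\le\sum_\tau|\lambda_\tau|$.

**Corollary 5.1.** *Let the levels and effects be rational, with $0<\sum_\tau|\lambda_\tau|<1$. Suppose that $\bar d\ge4$ and that distinct points of $\mathcal T\cup\{0,1\}$ are at least $3/(\bar d-1)$ apart. If the peer term is a positive multiple of the minimum or of the maximum, the weights are simple. Otherwise they are selective. If all $\lambda_\tau\ge0$, then $b=\lambda$ and, for $\Delta\lambda>1$,*

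$$\gamma=1-\frac{\log(1/\lambda)}{\log\Delta}.\tag{5.1}$$

*Proof.* The minimum and maximum models are concave and convex, respectively. In $w^{\bar d}$, an unused rank separates the ranks belonging to any two points of $\mathcal T\cup\{0,1\}$. A negative $\lambda_\tau$ thus gives a nonconstant vector with a negative entry. Suppose instead that all effects are nonnegative. A positive effect at some $\tau>0$ gives a zero followed by a positive entry, and one at some $\tau<1$ gives the reverse pattern. Both occur unless only the minimum or only the maximum matters. Finally, nonnegative weights satisfy $\sum_k(w^d_k)^q\le\lambda^q$, with equality at $d=1$. Equation (3.1) becomes $(\Delta\lambda)^{1/\gamma}=\Delta$. ∎

The Add Health specification in Houndetoungan (2025) has $\mathcal T=\{0,1/3,2/3,1\}$ and $\bar d=10$, so it meets the spacing condition. All eleven point estimates in his Table 6.1 are stable and selective. Four have only nonnegative effects. For the illustrative bound $\Delta=10$, they give the following exponents.

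| Outcome | $\lambda$ | $\gamma$ |
|---|---|---|
| Academic effort | 0.534 | 0.73 |
| Future expectations | 0.533 | 0.73 |
| Trouble at school | 0.570 | 0.76 |
| Drinking | 0.504 | 0.70 |

For the other seven, the term $d=1$ in $\Phi$ makes (5.1) a lower bound, and $\gamma>0.59$. These numbers describe the worst networks for the estimated preferences. They are not estimates of losses in the sampled schools.

## 6 Conclusion

The shape of the rank weights determines whether a general targeting rule exists. Simple weights lead to a key player or to a linear program. With any other weights and $\Delta b>1$, every efficient rule loses a polynomial factor unless P = NP. With selective weights, the best exponent is that of the untargeted policy.

These are worst-case results, and the hard instances use carefully wired networks and closely spaced outcomes. They imply that, for selective weights, a better exponent requires restrictions on the network or the types beyond degree bounds. More precise estimates of the peer effects cannot supply it.

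# Appendices

## A Proofs of the Positive Results

The equilibrium can be computed exactly in polynomial time. It solves $(I-W)y=\alpha+s$ for a matrix $W$ whose nonzero entries are weights and for which $\|W\|_\infty<1$. By Cramer's rule, its coordinates have polynomially many bits. Best-response iteration converges geometrically, so rounding by continued fractions recovers them.

Write $x=y(s)-y(0)$ throughout.

**Proof of Proposition 3.1.** Since $0<1-\sum_kw_k^d<2$, the untargeted policy raises each outcome by at least $B/(2n)$. Its gain is at least $B/2$.

Now let $s$ be any feasible policy. Contraction gives $\|x\|_\infty\le B/(1-\bar\lambda)$, which settles the case $\Delta=\infty$. For finite $\Delta$, take $q>1$ and $1/p+1/q=1$. Sorting does not increase $\ell^p$ distances, so Hölder's inequality gives

$$|x_i|\le s_i+\|w^{d_i}\|_q\Big(\sum_{j\text{ named by }i}|x_j|^p\Big)^{1/p}.$$

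Each agent is named at most $\Delta$ times. Hence $\|x\|_p\le B+\Phi(q)^{1/q}\|x\|_p$. Whenever $\Phi(q)<1$, it follows that

$$\Gamma^*\le\frac{n^{1/q}B}{1-\Phi(q)^{1/q}}.$$

If $\Delta b>1$, this applies to every $q\in(1,1/\gamma)$. If $\Delta b\le1$, then $\Phi\le\bar\lambda$ everywhere, and $q=2+\log n$ gives $\Gamma^*=O(B\log n)$. ∎

**Proof of Theorem 3.1.A.** With linear weights, $\Gamma$ is linear. With convex weights, each peer term is the maximum, over orderings of the friends, of a linear form with nonnegative coefficients. Every best-response iterate from zero is then convex in $s$, and so is $\Gamma$. In both cases the maximum is attained at a vertex of the budget simplex. This vertex is not the origin, because $\Gamma^*>0$. It suffices to compare $n$ policies.

With concave weights, each peer term is the minimum of those linear forms. The inequalities obtained by replacing "$=$" with "$\le$" in (2.1) are therefore a system of at most $\bar d!\,n$ linear constraints on $(y,s)$. The best-response map is a monotone contraction, so every solution satisfies $y\le y(s)$. Maximizing $\sum_iy_i$ under these constraints and the budget solves the problem. ∎

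**Proof of Proposition 3.2.** Let $P_i(x)$ be the change in $i$'s peer term when outcomes move from $y(0)$ to $y(0)+x$. Define $\tilde P_i$ in the same way after replacing every positive weight by $a$. The new weights are nonincreasing, so $\tilde P$ is a concave monotone contraction with $\tilde P(0)=0$. With $\vartheta=b/a$, we have $\tilde P\le P\le\vartheta\tilde P$ on nonnegative vectors.

Let $u(s)$ solve $u=s+\tilde P(u)$. Then $s\le u(s)\le x$. As above, a linear program finds a policy attaining $U=\max_s\sum_iu_i(s)\ge B$. The true gain of that policy is at least $U$.

For any feasible $s$, set $x^0=0$ and $x^{t+1}=s+P(x^t)$. Concavity gives $\tilde P(\vartheta^tu)\le\vartheta^t\tilde P(u)$, so $x^t\le\vartheta^tu(s)$ by induction. Also, $\|x-x^t\|_\infty\le\bar\lambda^tB/(1-\bar\lambda)$. Therefore

$$\Gamma^*\le\Big(\vartheta^t+\frac{n\bar\lambda^t}{1-\bar\lambda}\Big)U.$$

Take $t=\lceil\log n/\log(\vartheta/\bar\lambda)\rceil$. ∎

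## B Building Blocks

All networks below are acyclic. Fix an integer $H\ge1$ and consider policies that spend at most $H$. I call $y_i(0)$ the *baseline* of agent $i$ and $x_i$ her *signal*. Baselines can be prescribed freely, because (2.1) then determines the types. For any two policies,

$$|y_i(s)-y_i(s')|\le|s_i-s'_i|+\max_{j\text{ named by }i}|y_j(s)-y_j(s')|.\tag{B.1}$$

A path visits no agent twice, so $|x_i|\le H$.

An unsubsidized agent can perform two operations on signals.

*Linear operation.* Give her $d$ friends the baselines $3H,6H,\dots,3dH$. Their ranks never change, so her signal is $\sum_kw_k^dx_k$. An unused position is filled by a new isolated agent, named by nobody else.

*Kink operation.* In the same arrangement, shift all baselines above position $k$ so that the gap between positions $k$ and $k+1$ is $\theta\ge0$. Put signals $x$ and $x'$ in these two positions and leave the others unused. Her signal is

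$$w_k^dM^-_\theta(x,x')+w_{k+1}^dM^+_\theta(x,x'),\tag{B.2}$$

where $M^-_\theta(x,x')=\min(x,x'+\theta)$ and $M^+_\theta(x,x')=\max(x-\theta,x')$.

Fix a weight $w_*$ with $|w_*|=b$. A *relay* is a linear operation that uses only this weight. A tree of relays of even depth $h$ delivers $b^h$ times the root's signal to each leaf.

A *formula* is an expression built from variables and zero by the two operations. Multiplying its thresholds by $\ell>0$ turns the function $f$ into $\ell f(\cdot/\ell)$. Formulas that compute functions up to positive factors can thus be composed, provided the arguments of each function carry a common factor.

**Lemma B.1 (Testers).** *Suppose that the weights are not simple. Consider a nonempty family of nonempty sets of variables, called clauses, of total size at most $L$, where $L\ge2$. If the weights are selective, let $\eta=0$ and $\Lambda=L$. Otherwise, let $\eta\in(0,1)$ be rational and $\Lambda=L/\eta$. There are a number $c\in[\Lambda^{-O(1)},1]$ and a function $g$ with values in $[0,1]$ such that:*

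1. *$g(z)=1$ if every clause contains a variable that is at least $2/3$.*
2. *$g(z)=0$ if all variables of some clause are at most $1/3$.*
3. *For any rational level $\ell>0$, one can attach $\Lambda^{O(1)}$ new agents to given input agents, in polynomial time and naming nobody more than twice. If the new agents are unsubsidized and the input signals are $x$, then an output agent, named by nobody, has a signal satisfying*
$$\Big|\frac{x_{\rm out}}{c\ell}-g(x/\ell)\Big|\le\eta\,\|x/\ell\|_1.$$

*Proof.* It suffices to give a formula with these properties. Each operation then becomes an agent. The occurrences of the variables are supplied by binary relay trees of a common even depth $O(\log\Lambda)$, at the cost of a factor $\Lambda^{-O(1)}$.

If some weight vector has two nonzero entries $u$ and $v$, then $u(vx)+v(ux')=uv(x+x')$ is a formula. Balanced trees, padded with zeros, then compute any sum up to a nonzero factor.

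*Case 1: selective weights.* I first show that positive multiples of $M_\theta^-$ and $M_\theta^+$ are formulas of bounded size, with factors independent of $\theta$. For nonnegative weights, this follows directly from (B.2).

Otherwise, let $\omega<0$ be a weight. Multiplication by $\omega$ corrects signs, and

$$M^\pm_{|\omega|\theta}(\omega x',\omega x)=\omega M^\mp_\theta(x,x').$$

A nonzero multiple of either function is therefore enough. If no vector has two nonzero entries, a nonconstant vector has a nonzero entry next to a zero, and (B.2) gives such a multiple. If some vector has two nonzero entries, sums are available. Since $\omega$ is negative and rational, repeating terms gives any fixed rational linear combination up to a nonzero factor. Choose $w_k^d\ne w_{k+1}^d$. Because $M_\theta^-+M_\theta^+=x+x'$, subtracting $w_k^d(x+x')$ from (B.2) leaves a nonzero multiple of $M^+_\theta$.

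Now let $\psi(z)=3\min\{(z-1/3)^+,1/3\}$ and

$$g(z)=\psi\Big(\min_C\max_{j\in C}z_j\Big),$$

where $C$ ranges over the clauses. Use balanced trees for the maxima and the minimum, repeating arguments to equalize depths. The depth is $O(\log L)$, so the size is $L^{O(1)}$ and the factor is at least $L^{-O(1)}$. The factor is at most one, because formulas are 1-Lipschitz in the maximum norm and $g(1,\dots,1)=1$.

*Case 2: other weights.* The weights are nonnegative, and so are all signals. There is an adjacent pair with $w_k^d<w_{k+1}^d$, and there is one with the reverse inequality. At least one of these pairs has two positive entries, since the weights are not selective. Sums are thus available. With $E$ denoting the number of clauses, take

$$g(z)=\Big(\sum_C\min\Big\{1,\sum_{j\in C}\psi(z_j)\Big\}-(E-1)\Big)^+.$$

Apply (B.2) with $x'=0$ a total of $j$ times, using thresholds $\theta,w^d_k\theta,(w^d_k)^2\theta,\dots$. The result is

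$$(w_k^d)^j\min(x,\theta)+(w_{k+1}^d)^j(x-\theta)^+.$$

Divide by the larger coefficient. For $j=O(\log(1/\delta))$, the increasing pair approximates $(x-\theta)^+$ and the decreasing pair approximates $\min(x,\theta)$, each within $\delta x$. The approximations lie in $[0,x]$, and their factors are at least $\delta^{O(1)}$.

The function $g$ has four layers of such kinks, each of them 1-Lipschitz. Replacing all four changes $g$ by at most $12\delta L\|z\|_1$. Take $\delta=\eta/(12L)$. The size and the factor then satisfy the stated bounds. ∎

**Lemma B.2 (Broadcasters).** *Suppose that $\Delta<\infty$, $\Delta b>1$ and $0<\beta<\gamma$. For every integer $F\ge1$, one can attach $O(F)$ agents to an input agent, using only linear operations and naming nobody more than $\Delta$ times, with the following property. If the new agents are unsubsidized and the input signal is $x$, then $F$ output agents, named by nobody, have the same signal $\kappa x$, where $\kappa\le1$ and $\kappa=\Omega(F^{\beta-1})$.*

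*Proof.* Let $q=1/\gamma$ and let $w=w^d$ attain the maximum in (3.1). Restrict $k$ to ranks with $w_k\ne0$. Then $\pi_k=(\Delta|w_k|)^q/\Delta$ is a probability vector. Put $\xi=\sum_k\pi_k\log(\Delta|w_k|)$. This is the derivative at $q$ of a convex function that is below one at $1$ and equals one at $q$. Hence $\xi>0$.

For a vector $v$ of nonnegative integers, write $|v|=\sum_kv_k$ and $\binom{|v|}{v}$ for the multinomial coefficient. Fix a vector $r$ of even integers. I build a *block* with one class of agents for each $0\le v\le r$. Class $v$ has size

$$Z(v)=\binom{|r-v|}{r-v}\Delta^{|v|}.$$

For $v\ne r$, Pascal's identity gives $Z(v)=\sum_{k:v_k<r_k}Z(v+e_k)/\Delta$, where $e_k$ is a unit vector. Split class $v$ accordingly, and give its $k$-th part the baseline $3kH$. Each member of that part is named, in position $k$, by $\Delta$ members of class $v+e_k$. This fills position $k$ for that whole class.

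Suppose that all members of class $0$ have signal $x$. By induction, the members of class $v$ have signal $\binom{|v|}{v}\prod_kw_k^{v_k}\,x$. The block thus turns $Z(0)$ equal signals into $\Delta^{|r|}$ equal signals and multiplies them by

$$\sigma=Z(0)\prod_k|w_k|^{r_k}.$$

Its outputs can serve as class $0$ for $\zeta=\lfloor\Delta^{|r|}/Z(0)\rfloor$ further blocks.

Let $|r|\to\infty$ with $r/|r|\to\pi$. The entropy of $\pi$ is $\log\Delta-q\xi$, so Stirling's formula gives

$$\frac{\log\zeta}{|r|}\to q\xi,\qquad\frac{\log(\zeta\sigma)}{|r|}\to\xi.$$

Since $\beta<1/q$, one can fix $r$ with $\zeta\ge2$ and $\sigma\ge\zeta^{\beta-1}$. Produce $Z(0)$ copies of the input with a relay tree of fixed even depth. Then apply $\lceil\log_\zeta F\rceil$ rounds of blocks. This gives the size and the lower bound on $\kappa$. Inequality (B.1) gives $\kappa\le1$. ∎

The wiring uses the lossless expanders of Capalbo et al. (2002), in the following form. There is a constant $c_0\in(0,1]$ such that, for powers of two $N'>N''$, a bipartite multigraph with $N'$ left and $N''$ right vertices can be built in time polynomial in $N'$. Its left degree is $D\le\exp(O((\log\log N')^3))$. Every left set $U$ with $|U|\le c_0N''/D$ has at least $D|U|/2$ neighbors.

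**Lemma B.3 (Wiring).** *Let $c_1=c_0/16$, let $m$ be large, and let $N\ge m$ be bounded by a fixed power of $m$. One can build in polynomial time a bipartite multigraph with $mN$ left vertices of degree $D=m^{o(1)}$ and $N$ right vertices of degree at most $F=2mD$. For every right set $S$ with $|S|\le c_1N$, at most $2|S|$ left vertices have all their neighbors in $S$.*

*Proof.* Take $N''\in(N/4,N/2]$ and $N'\in[mN,2mN)$, and delete the surplus left vertices. Split each right vertex into as few pieces of degree at most $F$ as possible. There are at most $N''+mND/F\le N$ pieces, and unused vertices make up the rest. Splitting preserves expansion.

If the last claim failed, some $\lfloor2|S|/D\rfloor+1$ left vertices would have all their neighbors in $S$. For large $m$, this number is at most $c_0N''/D$. These vertices would then have more than $|S|$ neighbors, a contradiction. ∎

## C Proofs of Theorems 3.1.B and 3.2

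It suffices to treat finite $\Delta$, since $\gamma\to1$ as $\Delta\to\infty$. Let $R\ge1$ be the permitted overspending factor.

I reduce from set cover. For every constant $C_*\ge1$, it is NP-hard to distinguish instances with a cover of size at most $K$ from instances with no cover of size at most $C_*K$ (Bellare et al., 1993). Take $C_*=18R/c_1$. View each set as a variable and each element as the clause of sets containing it. We may assume that $K$ is at most the number of sets.

Choose an integer $m$ that is at least $R$ times the size of the instance and exceeds a sufficiently large constant. Set $B=K$ and $H=m$, and fix $\beta\in(0,\gamma)$.

- For selective weights, let $\eta=0$ and let $T$ be a large constant.
- For other weights, let $\eta=m^{-3}$ and $T=2$.

Below, exponents written $O(1)$ do not depend on $T$. Multiplicative constants may.

### C.1 The Network

The network has $T$ layers of agents called *hubs*. Layer $t$ has $N_t$ hubs and a level $\ell_t$. Write $\mu_t=N_t\ell_t$.

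*First layer.* For each set, create an isolated root followed by a $\Delta$-ary relay tree of even depth $h$. Each of these *source trees* has $N_1=\Delta^h$ leaves. For each $v\le N_1$, attach a tester for the covering instance, at level $b^h$, to the $v$-th leaves of the source trees. The outputs of these testers are the first hubs, and $\ell_1=cb^h$ with $c$ as in Lemma B.1.

*Later layers.* Apply Lemma B.3 with layer $t$ as the right side, so that $N_{t+1}=mN_t$. Give each hub of layer $t$ a broadcaster with $F\le m^2$ outputs, and assign a separate output to each of its edges. Use an exponent strictly between $\beta$ and $\gamma$ in Lemma B.2. For each left vertex, attach a tester with $D$ singleton clauses, at level $\kappa\ell_t$, to the outputs on its edges. The outputs of these testers form layer $t+1$. Its level is $\ell_{t+1}=c\kappa\ell_t\le\ell_t$, where $c$ is now the factor of these testers.

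For selective weights, $c\ge D^{-O(1)}=m^{-o(1)}$ and $F=m^{1+o(1)}$. Hence

$$\mu_{t+1}\ge m^\beta\mu_t.\tag{C.1}$$

In both cases, $\mu_1\ge(\Delta b)^hm^{-O(1)}$ and $\mu_2\ge\mu_1m^{-O(1)}$. Since $\Delta b>1$, one can choose $h=O(\log m)$ so that

$$N_1=m^{O(1)}\quad\text{and}\quad\mu_t\ge m^4\ \text{ for all }t.\tag{C.2}$$

*Audience.* Each hub of layer $T$ is the root of a $\Delta$-ary relay tree of even depth $h'$. Let $A=(\Delta b)^{h'}$. A unit signal at the root produces a total signal $A'=\sum_{j=0}^{h'}(\Delta w_*)^j$ in its tree. For either sign of $w_*$, we have $A'\ge A/2$ and $A'=O(A)$. A unit subsidy elsewhere in the tree changes that total by $O(A)$.

Let $Y_t$ be the sum of $|x_i|$ over the hubs of layer $t$. The source trees and the first testers contain $m^{O(1)}$ agents. Between two consecutive layers, any one hub or subsidy affects $m^{O(1)}$ agents. By (B.1), there is thus a constant $C_1$, independent of $T$, such that

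$$\Big|\Gamma(s)-A'\sum_{i\in\text{layer }T}x_i\Big|\le O(Am)+m^{C_1}\Big(m+\sum_{t<T}Y_t\Big).\tag{C.3}$$

Take the least even $h'$ for which $A\ge m^{C_1+1}\max_t\mu_t/\mu_T$. Then $A=m^{O(1)}$, each audience tree has $m^{O(1)}$ agents, and

$$n\le m^{T+O(1)}.\tag{C.4}$$

The network is acyclic and nobody is named more than $\Delta$ times. All agents who name a given agent require the same baseline of her, so the types are well defined. The construction takes polynomial time.

### C.2 A Small Cover Gives a Large Gain

Suppose that a cover of size at most $K$ exists, and pay one unit to each of its roots. By Lemma B.1, every hub of layer $t$ has a signal in $[2\ell_t/3,4\ell_t/3]$. The signal is exactly $\ell_t$ in the selective case. The right side of (C.3) is $O(A\mu_T/m)$. Therefore

$$\Gamma(s)\ge A\mu_T/4.\tag{C.5}$$

### C.3 Without a Small Cover, Every Gain Is Small

Suppose that every cover has more than $C_*K$ sets. Let $s$ be any policy that spends at most $RK\le m$.

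*First layer.* A unit subsidy anywhere in a source tree, including its isolated agents, adds at most $(\Delta b)^h$ to the total absolute signal of the leaves. Hence

$$\sum_{\text{leaves}}|x_i|/b^h\le N_1RK.$$

At most $3N_1RK$ leaves have a signal above $b^h/3$. A tester has $g>0$ only if more than $C_*K$ of its inputs are such leaves. This happens for at most $c_1N_1/6$ testers.

The errors in Lemma B.1 sum to at most $\eta N_1m$, in units of $\ell_1$. By (B.1), subsidies inside the testers add at most $m$ to $Y_1$. Thus

$$\frac{Y_1}{\mu_1}\le\frac{c_1}6+\eta m+\frac m{\mu_1}\le\frac{c_1}3.$$

*Later layers.* Suppose that $Y_t\le c_1\mu_t/3$. Let $S$ be the set of hubs of layer $t$ whose signal exceeds $\ell_t/3$. Then $|S|\le3Y_t/\ell_t\le c_1N_t$.

First remove the subsidies in the broadcasters and testers that lead to layer $t+1$. This leaves layer $t$ unchanged. By Lemma B.3, at most $6Y_t/\ell_t$ of these testers have $g>0$. Their errors sum to at most $\eta FY_t/\ell_t\le Y_t/\ell_t$, in units of $\ell_{t+1}$.

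Now restore the subsidies. Each subsidized agent affects at most $F$ hubs of layer $t+1$. By (B.1), this adds at most $Fm\le m^3$ to $Y_{t+1}$. Hence

$$Y_{t+1}\le7\,\frac{\ell_{t+1}}{\ell_t}\,Y_t+m^3.\tag{C.6}$$

By (C.2), $Y_{t+1}/\mu_{t+1}\le8/m\le c_1/3$. The induction continues, so (C.6) holds for all $t<T$.

### C.4 The Gap

For weights that are not selective, $Y_2\le8\mu_2/m$. Inequality (C.3) gives $\Gamma(s)=O(A\mu_2/m)$. This is smaller than (C.5) by a factor $\Omega(m)$, which by (C.4) exceeds a fixed positive power of $n$.

For selective weights, (C.6) gives $Y_t=O(\mu_1)$ for all $t$, and (C.3) gives $\Gamma(s)=O(A\mu_1)$. By (C.1), this is smaller than (C.5) by a factor

$$\Omega(\mu_T/\mu_1)=\Omega\big(m^{\beta(T-1)}\big).$$

Take $\beta$ close to $\gamma$ and then $T$ large. By (C.4), the factor exceeds $n^{\gamma-\varepsilon/2}$.

In either case, one could run a rule with the stated guarantee and compute the gain of its policy. That gain would distinguish the two kinds of covering instance. The policy in (C.5) belongs to $\{0,1\}^n$, and Section C.3 allows spending of $RB$. This proves both theorems. ∎

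## D Proofs of the Results on Key Players

As before, it suffices to treat finite $\Delta$.

**Proof of Proposition 4.1.** Apply the construction to $K=J+1$ disjoint singleton sets, with $R=1$ and arbitrarily large $m$. Inequality (C.5) holds. A policy that pays at most $J$ agents leaves some source tree with zero signals, so $g=0$ in every first-layer tester. Section C.3 used the absence of a small cover only to bound the number of first-layer testers with $g>0$. The rest of that section and the gap in Section C.4 therefore apply. ∎

**Proof of Proposition 4.2.** Negating all types and outcomes reverses each weight vector. This preserves selectivity, $b$ and $\gamma$. I may therefore consider a planner who deletes links to raise the total outcome. A signal now means the change in outcome caused by the deletion.

Use the construction with $R=\Delta+1$ and two modifications.

First, add a trigger to each source tree. Let $d$ be the least degree with $w^d\ne0$. Let an agent name $d$ new isolated agents whose outcomes make her peer term nonzero. Deleting the links of one of them sets that term to zero. If all weights are nonnegative, choose negative outcomes, so that her signal is positive. Otherwise, pass her signal through a negative weight if necessary. Scale the outcomes so that the resulting signal is one, and use the agent who carries it as the root. Triggering a small cover gives (C.5).

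Second, lengthen the relay trees at the inputs of each tester by a constant even number of levels. All baselines and types are $O(H)$, so all signals are $O(H)$ after any deletion. An intact relay shrinks a signal by a factor of at most $\bar\lambda$, whatever the ranks. The added levels therefore keep the signals entering the formula of an intact tester within $[-H,H]$. Such a tester has zero output whenever all inputs of some clause are zero.

Suppose now that there is no small cover. Call a source tree, tester, broadcaster or audience tree *touched* if the friend list of one of its agents changes. Count each hub as part of the tester that produces it. At most $(\Delta+1)K\le m$ parts are touched, so the touched source trees do not form a cover.

Let $V_t$ be the number of hubs of layer $t$ with a nonzero signal. Then $V_1\le m$. Apply Lemma B.3 to the hubs that have a nonzero signal or a touched broadcaster. Since $N_t\ge m^4$, induction gives

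$$V_{t+1}\le2(V_t+m)+m,\qquad V_t=O(m).$$

Only $m^{O(1)}$ agents have a nonzero signal, and each signal is $O(m)$. The total change is at most $m^{O(1)}$, with an exponent independent of $T$. A small cover instead gives a change of at least $m^{\beta(T-1)}$. Conclude by (C.4), as in Section C.4. ∎
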